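# The Sharp Restricted Isometry Threshold for Structurally-Subsampled Unitary Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—A structurally-subsampled unitary matrix is formed by cutting a $p\times p$ unitary matrix into blocks of $k$ rows, adding the rows of each block with random signs, and keeping $n$ of the sums at random. Bajwa, Sayeed, and Nowak proved that it has the restricted isometry property of order $S$ with parameter $\delta$ once $n\gtrsim\delta^{-2}\mu^2S\log^3p\,\log^2S$, where $\mu$ is the coherence of the unitary matrix. We prove that
$$n\gtrsim \delta^{-2}\mu^2S\Big[\log p+\log S\,\log\Big(e+\frac{p}{k\mu^2S}\Big)\Big]$$
suffices for every unitary matrix and every block length. A matching example shows that, for $k\ge2$, this is the correct worst-case order in all of $p$, $k$, $S$, $\mu$, and $\delta$. We also reduce the number of pilot subcarriers known to suffice for estimating sparse multiple-antenna channels.

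## I. INTRODUCTION

### A. Background

The restricted isometry constant $\delta_S(A)$ of a matrix $A\in\mathbb C^{n\times p}$ is the smallest $\delta\geq 0$ for which
$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2$$
whenever $x$ has at most $S$ nonzero entries [2]. Smallness of this constant, known as the restricted isometry property (RIP), guarantees stable sparse recovery by tractable algorithms [3].

The number of random rows of a bounded unitary matrix needed for the RIP has been reduced in a series of papers [4]–[8]. Recently, Burstein, Iosevich, and Krause [9] reached the order $S\log S\log(ep/S)$ at fixed $\delta$, for unitary matrices with entries of equal modulus. This matches the lower bound of Błasiok et al. [10] for Walsh matrices. These results concern systems that observe individual transform coefficients. We study systems that observe only sums of such coefficients.

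### B. Structurally-Subsampled Unitary Matrices

The following model is that of [1, Theorem 1].

**Definition 1:** Let $p=mk$, and let $U$ be a $p\times p$ unitary matrix with coherence $\mu_U=\sqrt p\max_{a,b}|U_{ab}|$. Write $U_1,\dots,U_m$ for its consecutive blocks of $k$ rows. Let $\varepsilon_1,\dots,\varepsilon_m$ be independent and uniform on $\{\pm1\}^k$, and let $\Omega$ be an independent, uniformly chosen $n$-element subset of $\{1,\dots,m\}$. The *structurally-subsampled unitary matrix* $A$ has rows $\sqrt{m/n}\,\varepsilon_i^{\mathsf T}U_i$, $i\in\Omega$.

Ordinary subsampling is the case $k=1$. The random demodulator [11] is the case $n=m$ with $U$ a Fourier matrix. Bajwa, Sayeed, and Nowak [1] showed that
$$n\ge c_1z\,\mu_U^2S\log^3p\,\log^2S \tag{1}$$
gives $\delta_S(A)\le\delta$ except with probability $20\max\{e^{-c_2\delta^2z},p^{-1}\}$. For $n=m$, Zhang et al. [13] lowered the requirement to order $\delta^{-2}\mu_U^2S\log^2S\log^2p$. Neither bound depends on $k$.

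### C. Main Result

Throughout, $c$ and $C$ are positive absolute constants, and $a\lesssim b$ means $a\le Cb$. Define
$$N_*=\mu^2S\Big[\log p+\log S\,\log\Big(e+\frac{p}{k\mu^2S}\Big)\Big].$$

**Theorem 1:** Let $A$ be as in Definition 1, with $\mu=\mu_U$. Let $2\le S\le p$ and $\delta,\eta\in(0,1)$. If
$$n\ge C\delta^{-2}\big(N_*+\mu^2S\log(1/\eta)\big), \tag{2}$$
then $\delta_S(A)\le\delta$ with probability at least $1-\eta$.

For failure probability $O(1/p)$, condition (2) asks for order $\delta^{-2}N_*$ rows, whereas (1) asks for order $\delta^{-2}\mu^2S\log^4p\log^2S$. The next theorem shows that $\delta^{-2}N_*$ cannot be lowered.

**Theorem 2:** Let $k\ge2$, $m$, and $\mu^2\geq1$ be powers of two, and let $4\le S\le m/\mu^2$. There is a unitary $U$ with $\mu_U=\mu$ such that, for every $1\le n\le m$,
$$\Pr\Big(\delta_S(A)\ge c\min\big\{1,\sqrt{N_*/n}\big\}\Big)\ge\frac1{16}.$$

We derive Theorem 1 from a statement about general blocks, in which $p$ need not equal $mk$. Below, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a linear map.

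**Theorem 3:** Let $V_1,\dots,V_m\in\mathbb C^{k\times p}$ satisfy $m^{-1}\sum_iV_i^{\mathsf H}V_i=I_p$. Suppose that all their columns have norm at most $\mu$ and that $\|V_i\|^2\le\Lambda$. Let $A$ have rows $n^{-1/2}\varepsilon_i^{\mathsf T}V_i$, $i\in\Omega$, with $\varepsilon_i$ and $\Omega$ as above. If $2\le S\le p$, $\delta,\eta\in(0,1)$, and
$$n\ge C\delta^{-2}\mu^2S\Big[\log\frac p\eta+\log S\,\log\Big(e+\frac{\Lambda}{\mu^2S}\Big)\Big], \tag{3}$$
then $\delta_S(A)\le\delta$ with probability at least $1-\eta$.

### D. Organization

Section II proves Theorems 1 and 3. Section III applies them to channel estimation. Section IV discusses consequences and the relation to earlier work. Theorem 2 is proved in the Appendix.

## II. PROOF OF THE MAIN RESULT

We treat the worst sparse vector as a random variable and describe its block images at successively finer accuracies. As in the entropic descent of [9], a single entropy budget pays for corrections at all scales. The main new point is to separate the cost of *correcting* a block from the cost of *naming* it. Corrections are charged to a budget of $\log p$ and cost $O(1)$ bits each. Names cost $O(\log S)$ bits each, but their number is controlled by a second, smaller budget. These two costs give the two terms in (3). A transportation inequality then turns the description into bounds on Gaussian processes.

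Until the end of Lemma 6, fix real matrices $V_1,\dots,V_n\in\mathbb R^{k\times d}$ with column norms at most $\mu$ and $\|V_i\|^2\le\Lambda$. Let $s,d\ge2$. Fix a set $T\subset\mathbb R^d$ that contains $0$ and the basis vectors $e_1,\dots,e_d$ and satisfies
$$|T|\le(9d)^s,\qquad \|x\|_1\le\sqrt s,\quad\|x\|_2\le1\quad(x\in T). \tag{4}$$
Set
$$\kappa=\mu^2s,\qquad \ell=\log(e+\Lambda/\kappa),\qquad \lambda_j=2^{-j}\sqrt\kappa,$$
$$\rho^2=\max_{x\in T}\sum_i\|V_ix\|^2,\qquad B=\kappa(\log 2d+\ell\log s),\qquad B'=B+\rho^2/s^3 .$$
Then $\|V_ix\|\le\lambda_0$ on $T$, and $\kappa\log|T|\lesssim sB$. We write $H$ for Shannon entropy and $\mathrm{KL}$ for relative entropy.

First, we establish the second budget and construct the description.

**Lemma 1:** Let $x$ be a random element of $T$, and let $\hat x_0,\hat x_1,\dots$ be its conditional means along increasing $\sigma$-fields. Then
$$\sum_t\mathbb E\max_i\|V_i(\hat x_t-\hat x_{t-1})\|^2\le2e\kappa\ell .$$

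*Proof:* Put $\theta=1/\ell$ and $1/q=1-\theta/2$. Then $1<q\le2$ and $q-1\ge\theta/2$. The Riesz–Thorin theorem and Hölder's inequality give
$$\|V_i\|_{q\to2}^2\le\mu^{2(1-\theta)}\Lambda^\theta,\qquad\|x\|_q^2\le s^{1-\theta}.$$
The function $\psi=\|\cdot\|_q^2$ satisfies the uniform convexity inequality [15]
$$\psi(y)\ge\psi(z)+\langle\nabla\psi(z),y-z\rangle+(q-1)\|y-z\|_q^2 .$$
Take $y=\hat x_t$ and $z=\hat x_{t-1}$. The linear term has mean zero, so telescoping gives $\sum_t\mathbb E\|\hat x_t-\hat x_{t-1}\|_q^2\le2\ell s^{1-\theta}$. The sum in the lemma is therefore at most $2\ell\kappa(\Lambda/\kappa)^\theta\le2e\kappa\ell$. ∎

**Lemma 2:** Let $x$ be a random element of $T$. There are arrays $u^j=(u_i^j)_{i\le n}$, $j\ge1$, each a function of $x$, such that almost surely $\|V_ix-u_i^j\|\le\lambda_j$ for all $i,j$, and
$$\sum_{j\ge1}\lambda_j^2H(u^1,\dots,u^j)\lesssim B'. \tag{5}$$
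Moreover, $u_i^j=V_ix$ for $j>J:=\lceil\log_4s\rceil$.

*Proof:* With this choice for $j>J$, those levels contribute at most $\lambda_J^2\log|T|\lesssim B$ to (5).

*The procedure.* We keep a record, initially empty. At each step, $\hat x$ denotes the conditional mean of $x$ given the record just before that step. For $j=1,\dots,J$, and within each level for $i=1,\dots,n$, make the following *visit*.

1. Record whether $\|V_i(x-\hat x)\|>\lambda_j$. Call this event a *miss*. If there is no miss, set $u_i^j=V_i\hat x$ and end the visit.
2. After a miss, repeat the following step. If $\|V_i(x-\hat x)\|\le\lambda_j/4$, record "stop", set $u_i^j=V_i\hat x$, and end the visit. Otherwise take a fresh standard Gaussian $\xi\in\mathbb R^k$, and record $\xi$ and the sign of $\langle\xi,V_i(x-\hat x)\rangle$. Call this a *correction*.

Formally, the steps are indexed by triples $(j,i,t)$ in lexicographic order. Each has its own independent Gaussian vector, and steps after the end of a visit record nothing. If a visit never ends, the next starts from the entire infinite record. We will see that this has probability zero.

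Let $P_j$ and $N_j$ be the expected numbers of misses and corrections at level $j$.

By (4), there is a random $\mathbf v\in\{\pm e_1,\dots,\pm e_d\}$ with $\mathbb E[\mathbf v\mid x]=x/\sqrt s$. Take $(x,\mathbf v)$ independent of the Gaussian vectors. For a given step, let $Q$ and $Q'$ be the conditional laws of $\mathbf v$ given the record before and after it. Thus $\hat x=\sqrt s\sum_vQ(v)v$. The number $\Delta=\mathbb E\,\mathrm{KL}(Q'\|Q)$ is the decrease in the conditional entropy of $\mathbf v$, so
$$\sum_{\text{steps}}\Delta\le\log2d. \tag{6}$$

*Counting corrections.* Fix a step of visit $(j,i)$, and let $F$ be the event that it is a correction. Let $\sigma$ be the recorded sign on $F$, and $0$ otherwise. The vector $\xi$ is independent of $x$, $\mathbf v$, and the earlier record jointly, and these determine $F$. Hence
$$
\begin{aligned}
\sqrt{\tfrac2\pi}\,\tfrac{\lambda_j}4\Pr(F)&\le\mathbb E\,\sigma\langle\xi,V_i(x-\hat x)\rangle
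=\sqrt s\,\mathbb E\,\sigma\sum_v(Q'-Q)(v)\langle\xi,V_iv\rangle\\
&\le\sqrt s\Big(\mathbb E\sum_v\frac{(Q'-Q)^2(v)}{(Q'+Q)(v)}\Big)^{1/2}\Big(\mathbb E\,1_F\sum_v(Q'+Q)(v)\langle\xi,V_iv\rangle^2\Big)^{1/2}.
\end{aligned}
$$
The first expectation in the last line is at most $2\mathbb E\sum_v(\sqrt{Q'(v)}-\sqrt{Q(v)})^2\le2\Delta$. In the second, the part with $Q'$ equals $\mathbb E1_F\langle\xi,V_i\mathbf v\rangle^2$. By independence of $\xi$, this part and the part with $Q$ are each at most $\mu^2\Pr(F)$. Thus $\lambda_j^2\Pr(F)\le32\pi\kappa\Delta$, and (6) gives
$$\sum_j\lambda_j^2N_j\le32\pi\kappa\log2d. \tag{7}$$
In particular, all visits end almost surely, and the $u_i^j$ have the required accuracy.

*Counting misses.* On a miss, the visit ends with $\|V_ix-u_i^j\|\le\lambda_j/4$. Both the miss and $u_i^j$ are determined by the record. The conditional mean $\hat x_{\rm end}$ after the visit therefore also satisfies $\|V_i\hat x_{\rm end}-u_i^j\|\le\lambda_j/4$. It follows that $\|V_i(\hat x_{\rm end}-\hat x_{\rm start})\|\ge\lambda_j/2$. Lemma 1, applied along the ends of the visits, gives
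$$\sum_j\lambda_j^2P_j\le8e\kappa\ell. \tag{8}$$

*Pricing a miss.* Consider the first step of visit $(j,i)$. Put
$$\nu(v)=\|V_iv\|^2/\mu^2\in[0,1],\qquad b=\sum_vQ(v)\nu(v),\qquad b'=\sum_vQ'(v)\nu(v),\qquad\omega=4^{-j-1}.$$
By Jensen's inequality, $\|V_i\hat x\|^2\le\kappa b$, and the conditional mean of $\|V_ix\|^2$ after the step is at most $\kappa b'$. A miss has probability zero on $\{b=0\}$.

Suppose that a miss occurs with $0<b<\omega$. Then $\|V_ix\|>\lambda_j/2$, so $b'\ge\omega$. With $t=\log(\omega/b)$, the variational formula for relative entropy gives
$$\mathrm{KL}(Q'\|Q)\ge tb'-\log\sum_vQ(v)e^{t\nu(v)}\ge t\omega-e^tb=\omega(t-1).$$
Consequently, on every miss,
$$\log(1/b)\le\log(e/\omega)+\omega^{-1}\mathrm{KL}(Q'\|Q), \tag{9}$$
the case $b\ge\omega$ being immediate.

*Encoding the record.* At the first step of a visit, assign probability $s^{-4}b$ to a miss and $1-s^{-4}b$ to its absence. At later steps of the visit, assign probability $1/3$ to each of "stop", $+$, and $-$. The Gaussian vectors are not encoded.

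Let $L_j$ be the sum, over level $j$, of the negative logarithms of the probabilities assigned to the observed symbols. Since $T$ contains the basis vectors, the values $\mathbb Eb$ at one level add up to $\mu^{-2}\mathbb E\sum_i\|V_i\mathbf v\|^2\le\rho^2/\mu^2$. By (9),
$$\mathbb EL_j\le P_j\log(3e\,4^{j+1}s^4)+N_j\log3+4^{j+1}\!\!\sum_{\text{level }j}\!\Delta+\frac{2\rho^2}{s^4\mu^2}.$$
Together with (6)–(8) and $4^J\le4s$, this yields $\sum_{j\le J}\lambda_j^2\mathbb EL_j\lesssim B'$.

Fix a realization of the Gaussian vectors for which this bound holds, with the expectation over $x$ alone, and for which all visits end almost surely. The arrays $u^1,\dots,u^j$ are now functions of the symbols in levels $1,\dots,j$, which are functions of $x$. Entropy is at most cross-entropy, so $H(u^1,\dots,u^j)\le\sum_{j'\le j}\mathbb EL_{j'}$. Since $\sum_{j\ge j'}\lambda_j^2=\frac43\lambda_{j'}^2$, we obtain (5). ∎

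Second, we show how a description controls Gaussian sums. The next two lemmas use the following setting.

- The vectors $g_1,\dots,g_n$ are independent standard Gaussians in a Euclidean space $\mathcal E$. The random vector $x\in T$ may depend on them arbitrarily.
- The $\sigma$-field $\mathcal F_0$ is independent of $g=(g_i)$, and $\mathcal F_j$ is generated by $\mathcal F_0$ and discrete random variables $W_1,\dots,W_j$. Put $H_*=\sum_j\lambda_j^2H(W_1,\dots,W_j)$, assumed finite.
- The random sets $I_1,\dots,I_{j_0}\subset\{1,\dots,n\}$ are disjoint, $j_0$ is deterministic, and $I_j$ is $\mathcal F_j$-measurable. Sums over $i$ run over their union.
- For $i\in I_j$, the residual $z_i=V_ix-c_i$ satisfies $\|z_i\|\le12\lambda_j$, where $c_i$ is $\mathcal F_j$-measurable.

**Lemma 3:** For $i\in I_j$, let $Y_i:\mathbb R^k\to\mathcal E$ be an $\mathcal F_j$-measurable linear map. Suppose $\beta^2=\mathbb E\sum_i\|Y_i\|^2<\infty$. Then, for an absolute constant $C_0$,
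$$\mathbb E\sum_i\langle g_i,Y_iz_i\rangle\le C_0\,\beta\sqrt{H_*+B}.$$

*Proof:* Talagrand's transportation inequality [16] states that any law $Q$ on a Euclidean space can be coupled with the standard Gaussian law $\gamma$ at mean squared distance at most $2\mathrm{KL}(Q\|\gamma)$.

Let $\theta_1,\theta_2,\dots$ be independent uniform variables, independent of everything else. Let $\mathcal G_j$ be generated by $\mathcal F_j$ and by $g_{I_l},\theta_l$ for $l<j$. The expected relative entropy of the law of $g$ given $\mathcal F_j$, with respect to the Gaussian law, is the mutual information $I(g;W_1,\dots,W_j\mid\mathcal F_0)$. This is at most $H(W_1,\dots,W_j)$. Given $\mathcal F_j$, the sets $I_1,\dots,I_j$ are fixed and disjoint. By the chain rule, the same bound therefore holds for the law of $g_{I_j}$ given $\mathcal G_j$.

Using $\theta_j$ to realize the coupling, we obtain a $\mathcal G_{j+1}$-measurable vector $\tilde g_{I_j}$ that is standard Gaussian given $\mathcal G_j$ and satisfies
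$$\mathbb E\|g_{I_j}-\tilde g_{I_j}\|^2\le2H(W_1,\dots,W_j).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_i\langle g_i-\tilde g_i,Y_iz_i\rangle\le12\beta\sqrt{2H_*}.$$

The sum $\sum_i\langle\tilde g_i,Y_ic_i\rangle$ has mean zero. What remains is $\langle w,x\rangle\le\sqrt s\|w\|_\infty$, where $w=\sum_iV_i^{\mathsf T}Y_i^{\mathsf T}\tilde g_i$. Given $\mathcal G_j$, the contribution of $I_j$ to a coordinate $w_a$ is centered Gaussian with variance at most $\mu^2\sum_{i\in I_j}\|Y_i\|^2$. Successive conditioning gives, for $t>0$,
$$\mathbb E\exp\Big(\pm tw_a-\tfrac12t^2\mu^2\sum_i\|Y_i\|^2\Big)\le1 .$$
Summing over the $2d$ signed coordinates and using Jensen's inequality, we get $t\,\mathbb E\|w\|_\infty\le\log2d+t^2\mu^2\beta^2/2$. Optimizing $t$ gives $\mathbb E\langle w,x\rangle\le\beta\sqrt{2\kappa\log2d}$. ∎

**Lemma 4:** Suppose that $\mathcal E=\mathbb R^k$ and $\mathcal F_0$ is trivial. With $R=\mathbb E\sum_j\lambda_j^2|I_j|$,
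$$\mathbb E\sum_i\langle g_i,z_i\rangle^2\lesssim R+H_*+B.$$

*Proof:* For $i\in I_j$, let $q_i$ be $\langle g_i,z_i\rangle/\lambda_j$ rounded toward zero. Put $y_i=\lambda_jq_i$ and $\beta^2=\mathbb E\sum_iy_i^2<\infty$. Append $(q_i)_{i\in I_j}$ to $W_j$.

For $\epsilon>0$, comparison with the law on $\mathbb Z$ proportional to $e^{-\epsilon q^2}$ gives
$$H\big((q_i)_{i\in I_j}\mid W_1,\dots,W_j\big)\le\mathbb E\sum_{i\in I_j}(\epsilon q_i^2+c_\epsilon),\qquad c_\epsilon=\log\sum_{q\in\mathbb Z}e^{-\epsilon q^2}.$$
Thus $H_*$ increases by at most $\frac43(\epsilon\beta^2+c_\epsilon R)$. Since $y_i^2\le y_i\langle g_i,z_i\rangle$, Lemma 3 with $Y_i=y_i\,\mathrm{Id}$ gives
$$\beta^2\le C_0^2\big(H_*+B+\tfrac43\epsilon\beta^2+\tfrac43c_\epsilon R\big).$$
Choose $\epsilon=1/(2C_0^2)$, absorb the term in $\beta^2$, and use $\langle g_i,z_i\rangle^2\le2y_i^2+2\lambda_j^2$. ∎

Third, we bound the relevant suprema. Let $g_i,g_i'\in\mathbb R^k$ and $G_i\in\mathbb R^{k\times k}$ have independent standard Gaussian entries. Define
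$$M^2=\max_{x\in T}\sum_i\langle g_i,V_ix\rangle^2,$$
$$\Gamma_1=\max_{x\in T}\Big|\sum_i\langle G_iV_ix,V_ix\rangle\Big|,\qquad\Gamma_2=\max_{x\in T}\Big|\sum_i\langle g_i,V_ix\rangle\langle g_i',V_ix\rangle\Big| .$$
The last two processes are symmetric and vanish at $0\in T$. Removing the absolute values therefore changes their expected maxima by at most a factor of two.

**Lemma 5:** We have $\mathbb EM^2\lesssim\rho^2+B$, $\ \mathbb E\Gamma_1\lesssim\rho\sqrt{B'}$, and $\mathbb E\Gamma_2\lesssim\rho\sqrt{B'}+B'$.

*Proof:* In each case, let $x$ maximize the process without absolute values. Apply Lemma 2 and put $W_j=u^j$, so that $H_*\lesssim B'$.

Let $\tau_i$ be the first $j\geq1$ with $\|u_i^j\|>2\lambda_j$. If $V_ix=0$, there is no such $j$, and we omit the index $i$. Otherwise $\tau_i$ has a deterministic upper bound, because $T$ is finite, and
$$\lambda_{\tau_i}<\|V_ix\|\le6\lambda_{\tau_i}.$$
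Put $z_i^0=V_ix$. For $r\ge1$, put $z_i^r=V_ix-u_i^{\tau_i+r}$ and $w_i^r=z_i^{r-1}-z_i^r$. Then
$$\|z_i^r\|\le6\lambda_{\tau_i+r},\qquad\sum_i\lambda_{\tau_i+r}^2\le4^{-r}\rho^2 .$$

For fixed $r$, use the sets $I_j=\{i:\tau_i+r=j\}$. The residuals $z^r$, and also $z^{r-1}$ when $r\ge1$, fit the setting of Lemmas 3 and 4. For $i\in I_j$, the vector $w_i^r$ is determined by $W_1,\dots,W_j$. Lemma 4 gives
$$\mathbb E\sum_i\langle g_i,z_i^r\rangle^2\lesssim4^{-r}\rho^2+B', \tag{10}$$
and likewise with $g'$. The case $r=0$ proves the bound on $M$.

For $\Gamma_1$, use the identity
$$z_i^{r-1}(z_i^{r-1})^{\mathsf T}-z_i^r(z_i^r)^{\mathsf T}=w_i^r(z_i^{r-1})^{\mathsf T}+z_i^r(w_i^r)^{\mathsf T}.$$
Apply Lemma 3 in $\mathcal E=\mathbb R^{k\times k}$ to the maps $z\mapsto w_i^rz^{\mathsf T}$ and $z\mapsto z(w_i^r)^{\mathsf T}$. Both have norm $\|w_i^r\|$, so stage $r$ contributes at most $C2^{-r}\rho\sqrt{B'}$. Since $z^r=0$ for $r\ge J$, summing over $r$ proves the bound.

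For $\Gamma_2$, let $r_0\ge0$ be minimal with $2^{-r_0}\rho\le\sqrt{B'}$. We have
$$\langle g_i,z_i^0\rangle\langle g_i',z_i^0\rangle=\langle g_i,z_i^{r_0}\rangle\langle g_i',z_i^{r_0}\rangle+\sum_{r=1}^{r_0}\Big(\langle g_i',w_i^r\rangle\langle g_i,z_i^{r-1}\rangle+\langle g_i,w_i^r\rangle\langle g_i',z_i^r\rangle\Big).$$
After summation over $i$, the first term on the right has mean at most $CB'$, by (10) and Cauchy–Schwarz.

For the first product in the parentheses, apply Lemma 3 with $\mathcal F_0=\sigma(g')$ and $Y_i=\langle g_i',w_i^r\rangle\,\mathrm{Id}$. By (10) and $r\le r_0$, we have $\beta\lesssim2^{-r}\rho$. For the second product, exchange $g$ and $g'$. The resulting bounds sum to at most $C\rho\sqrt{B'}$. ∎

**Lemma 6:** We have $\mathbb E\Gamma_1\lesssim\rho\sqrt B$ and $\mathbb E\Gamma_2\lesssim\rho\sqrt B+B$.

*Proof:* Lemma 5 suffices if $\rho^2\le s^3B$. Otherwise put $\alpha=s^3B/\rho^2<1$ and $h=\log|T|$, and recall that $\kappa h\lesssim sB$. For $x,y\in T$, let
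$$D_i(x,y)=\|V_ix(V_ix)^{\mathsf T}-V_iy(V_iy)^{\mathsf T}\|_F^2 .$$
Then $D_i\le2\kappa^2$ and $\sum_iD_i\le2\kappa\rho^2$.

Keep each index independently with probability $\alpha$. By Bernstein's inequality and a union bound over $T\times T$, some outcome $I$ satisfies
$$\sum_{i\in I}\|V_ix\|^2\lesssim s^3B,\qquad\alpha\sum_{i\le n}D_i(x,y)\le\sum_{i\in I}D_i(x,y)+\chi$$
for all $x,y\in T$, where
$$\chi=C\big(\sqrt{\alpha\kappa^3\rho^2h}+\kappa^2h\big)\lesssim\kappa s^2B.$$

Add independent $\mathcal N(0,\chi/2)$ variables, one for each $x\in T$, to the process $\sum_{i\in I}\langle G_iV_ix,V_ix\rangle$. Its increments then dominate, in variance, those of $\sqrt\alpha$ times the full process. The Sudakov–Fernique inequality and Lemma 5 for the blocks in $I$ give
$$\sqrt\alpha\,\mathbb E\Gamma_1\lesssim s^{3/2}B+\sqrt{\chi h}\lesssim s^{3/2}B.$$
This is the first claim.

For a finite set $\mathcal M$ of matrices, and independent standard Gaussian $g,g',G$ of matching sizes, one has
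$$\mathbb E\max_{X\in\mathcal M}\langle g,Xg'\rangle\lesssim\mathbb E\max_{X\in\mathcal M}\langle G,X\rangle+\log|\mathcal M|\max_{X\in\mathcal M}\|X\| .$$
This is the generic chaining bound $\gamma_2(\mathcal M,\|\cdot\|_F)+\gamma_1(\mathcal M,\|\cdot\|)$ for Gaussian chaos, combined with the majorizing measure theorem and the cardinality bound on $\gamma_1$ [17]. Apply it to the block diagonal matrices with blocks $V_ix(V_ix)^{\mathsf T}$. It gives $\mathbb E\Gamma_2\lesssim\mathbb E\Gamma_1+\kappa h\lesssim\rho\sqrt B+sB\lesssim\rho\sqrt B$. ∎

Finally, we return to random signs and random sampling.

*Proof of Theorem 3:* Identify $\mathbb C^p$ with $\mathbb R^d$, where $d=2p$, and put $s=2S$. Let $T$ consist of $0$, the basis vectors, and a $1/4$-net of size at most $9^{s}$ in the unit sphere of each complex coordinate subspace of dimension $S$. Then (4) holds, and
$$\delta_S(A)\le2\max_{x\in T}\big|\|Ax\|^2-\|x\|^2\big| .$$

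The real and imaginary parts of $x\mapsto V_ix$ are real linear maps obeying the same bounds $\mu$ and $\Lambda$. Both $\|Ax\|^2$ and $\|x\|^2=m^{-1}\sum_i\|V_ix\|^2$ split into the corresponding two parts. We may therefore treat one part, again denoted $V_i$. It satisfies $f(x):=m^{-1}\sum_{i\le m}\|V_ix\|^2\le1$ on $T$. Its contribution to $\delta_S(A)$ is at most $2(Z_1+Z_2)/n$, where
$$Z_1=\max_{x\in T}\Big|\sum_{i\in\Omega}\|V_ix\|^2-nf(x)\Big|,\qquad Z_2=\max_{x\in T}\Big|\sum_{i\in\Omega}\big(\langle\varepsilon_i,V_ix\rangle^2-\|V_ix\|^2\big)\Big| .$$

Put $t=2+\log(1/\eta)$ and $B_t=B+\kappa t$. By (3), we may assume $n\ge B_t$. We use Gaussian concentration in the form $\|F-\mathbb EF\|_{L_t}\lesssim\sqrt t\,\mathrm{Lip}(F)$.

*The sampling error.* For $n$ fixed blocks, let $\Gamma_0=\max_{x\in T}|\sum_i\xi_i\|V_ix\|^2|$, with independent standard Gaussian scalars $\xi_i$. Since $(\|V_ix\|^2-\|V_iy\|^2)^2\le D_i(x,y)$, the Sudakov–Fernique inequality gives $\mathbb E\Gamma_0\le2\mathbb E\Gamma_1$. Also, $\Gamma_0$ is $\rho\sqrt\kappa$-Lipschitz. Hence $\|\Gamma_0\|_{L_t}\lesssim\rho\sqrt{B_t}$ by Lemma 6.

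Let $Z_1'$ be the analogue of $Z_1$ for $n$ draws with replacement. Sampling without replacement does not increase the mean of a convex function of a vector sum [19], [20], so $\|Z_1\|_{L_t}\le\|Z_1'\|_{L_t}$. The blocks drawn with replacement satisfy $\rho^2\le n+Z_1'$. Gaussian symmetrization therefore gives
$$\|Z_1'\|_{L_t}\lesssim\sqrt{B_t}\,\big(n+\|Z_1'\|_{L_t}\big)^{1/2}.$$
Solving this inequality yields $\|Z_1\|_{L_t}\lesssim\sqrt{nB_t}\le n$.

*The mixing error.* Condition on $\Omega$. Decoupling [3, Theorem 8.11] bounds the $L_t$ norm of the off-diagonal chaos $Z_2$ by four times that of the full bilinear form in two independent sign sequences. Jensen's inequality then replaces the signs by Gaussians, so $\|Z_2\|_{L_t}\lesssim\|\Gamma_2\|_{L_t}$.

For fixed $g'$, the function $\Gamma_2$ is $\sqrt\kappa M(g')$-Lipschitz in $g$. Its mean over $g$ is $\sqrt\kappa\,\mathbb EM$-Lipschitz in $g'$, and $M$ is $\sqrt\kappa$-Lipschitz. Lemmas 5 and 6 give
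$$\|\Gamma_2\|_{L_t}\lesssim\mathbb E\Gamma_2+\sqrt{\kappa t}\,\big(\mathbb EM+\sqrt{\kappa t}\big)\lesssim\rho\sqrt{B_t}+B_t .$$
Now $\rho^2\le n+Z_1$, so taking the $L_t$ norm over $\Omega$ yields $\|Z_2\|_{L_t}\lesssim\sqrt{nB_t}$.

Altogether, $\|\delta_S(A)\|_{L_t}\lesssim\sqrt{B_t/n}$. Under (3), this norm is at most $\delta/e$. Markov's inequality gives $\Pr(\delta_S(A)>\delta)\le e^{-t}\le\eta$. ∎

*Proof of Theorem 1:* Take $V_i=\sqrt m\,U_i$. Then $m^{-1}\sum_iV_i^{\mathsf H}V_i=I_p$ and $\|V_i\|^2=m=p/k$. Each column of $V_i$ has squared norm at most $mk\mu_U^2/p=\mu_U^2$. Apply Theorem 3. ∎

## III. APPLICATION: ESTIMATION OF SPARSE MULTIPLE-ANTENNA CHANNELS

### A. Problem Setup

Consider the orthogonal frequency division multiplexing model of [1, Section III], with $N_T$ transmit antennas, $N_o$ subcarriers, and $L\le N_o$ channel taps. Training uses a uniformly chosen set of $N_{tr}$ pilot subcarriers, each carrying an independent sign vector $\varepsilon_i\in\{\pm1\}^{N_T}$.

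The receiver observes channel vectors in $\mathbb C^{N_TL}$, each with at most $\bar d$ nonzero entries, through the matrix $X$ with rows
$$N_{tr}^{-1/2}\,\varepsilon_i^{\mathsf T}(f_i^{\mathsf T}\otimes F).$$
Here $F$ is a unitary $N_T\times N_T$ Fourier matrix and $f_i=(e^{-2\pi\sqrt{-1}\,il/N_o})_{l=0}^{L-1}$. The estimation guarantee in [1, Theorem 4] rests on the condition $\delta_{2\bar d}(X)\le0.3$, which is obtained there from order $\bar d\log^6N_o$ pilots.

### B. The Number of Pilot Subcarriers

**Theorem 4:** Let $2\le2\bar d\le N_TL$ and $\eta\in(0,1)$. Then $\delta_{2\bar d}(X)\le0.3$ with probability at least $1-\eta$, provided
$$N_{tr}\ge C\bar d\,\big[\log(N_TL/\eta)+\log(2\bar d)\log(e+L/\bar d)\big].$$

*Proof:* The blocks $V_i=f_i^{\mathsf T}\otimes F$ have unit columns and $\|V_i\|^2=L$. Since $L\le N_o$, orthogonality of the sinusoids gives $N_o^{-1}\sum_iV_i^{\mathsf H}V_i=I$. Apply Theorem 3 with $S=2\bar d$, $\mu=1$, and $\Lambda=L$. ∎

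This count does not depend on $N_o$. When $L=O(\bar d)$, it is of order $\bar d\log(N_TL/\eta)$.

## IV. DISCUSSION

Bajwa, Sayeed, and Nowak conjectured in [1, Section IV] that the penalty for mixing rows, relative to ordinary subsampling, depends on $k$ rather than on $p$. Since $N_*$ decreases with $k$, the worst-case row count carries no penalty beyond an absolute constant. The order $\mu^2S\log p$ is reached whenever $\log S\log(e+m/(\mu^2S))\lesssim\log p$.

Without subsampling ($n=m$), at fixed $\delta$ and with $\eta=1/p$, solving (2) gives the sufficient order
$$\mu^2S\big(\log p+\log S\,\log\log(eS)\big)$$
for every unitary matrix. For $\mu=1$ and $S=\sqrt p$, this is $S\log p\log\log p$, compared with $S\log^4p$ in [13].

Theorem 2 concerns the worst matrix of a given coherence. It does not identify the threshold of a particular matrix, such as the cyclic Fourier matrix, and it does not address the dependence on $\eta$.

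We close with the relation to earlier work. The bound of [13], like that of Eftekhari et al. [21] for block diagonal matrices, has the four logarithmic factors characteristic of the chaos method of Krahmer, Mendelson, and Rauhut [12]. Nelson, Price, and Wootters [14] obtained order $\delta^{-2}S\log p\log^2(S\log p)$ in a related model, where each block consists of polylogarithmically many independently sampled rows. The split into $Z_1$ and $Z_2$, and the use of the norm $\max_i\|V_ix\|$, appear in their work.

The closest work in technique is [9], which treats $k=1$ and $\mu=1$ with order $\delta^{-5}S\log(2S/\delta)\log(2ep/S)$ rows. Its authors remark that $\delta^{-5}$ can be replaced by $\delta^{-2}\log(2/\delta)$. In that case, Theorem 1 at fixed $\delta$ is their result, and our addition is the exact factor $\delta^{-2}$. The idea of recording a predictor's mistakes and charging all scales to one relative entropy is theirs, following the multiscale arguments of [6]–[8]. What Lemma 2 adds is the correction of vector-valued blocks by Gaussian signs, the separate budget (8), and the price (9).

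Other ingredients also have precedents. Chaining through the information in a random index, or through variable-length codes, is developed in [22], [23]. Uniform convexity is used for chaining in [24], [25]. The subspace test vectors in the Appendix come from [10].

## APPENDIX
### PROOF OF THEOREM 2

Let $\mathbf H_q$ be the normalized Walsh matrix of order $q$. Write $m/\mu^2=2^D$ and take
$$U=I_{\mu^2}\otimes\mathbf H_{2^D}\otimes\mathbf H_2\otimes\mathbf H_{k/2}.$$
Then $\mu_U=\mu$, and the blocks are indexed by $\{1,\dots,\mu^2\}\times\mathbb F_2^D$. Choose $r$ with $S/4<2^r\le S/2$, and put $K=\mu^22^r$. Note that $1\le r\le D-1$.

*Test vectors.* Consider triples $\theta=(a,W,b)$, where $a\le\mu^2$, $b\le k/2$, and $W\subset\mathbb F_2^D$ is a subspace of dimension $r$. Their number $N$ is at least $\mu^22^{r(D-r)}k/2$. We have $r(D-r)\ge D-1\ge1$, $r\gtrsim\log S$, and $D-r\ge\log_2(2m/(\mu^2S))$. Hence
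$$K\log N\gtrsim N_* . \tag{11}$$

The two vectors
$$x_\theta^\pm=e_a\otimes2^{-r/2}1_W\otimes2^{-1/2}(e_1\pm e_2)\otimes e_b$$
are orthonormal and share a support of size at most $S$. Their images under $U$ are supported on the blocks in $F_\theta=\{a\}\times W^\perp$, a set of size $m/K$.

Split $\varepsilon_i$ into halves $\varepsilon_i',\varepsilon_i''$, and put
$$\zeta_{ib}=\langle\varepsilon_i',\mathbf H_{k/2}e_b\rangle\langle\varepsilon_i'',\mathbf H_{k/2}e_b\rangle,\qquad t_\theta(i)=1_{F_\theta}(i)\,\zeta_{ib}.$$
Direct computation gives
$$\delta_S(A)\ge|\langle Ax_\theta^+,Ax_\theta^-\rangle|=\frac Kn\Big|\sum_{i\in\Omega}t_\theta(i)\Big| . \tag{12}$$

*Separation.* For fixed $i$, the variables $\zeta_{ib}$ are symmetric and orthonormal in $L_2$, with fourth moments at most $9$. Let $\varphi$ be truncation to $[-3,3]$. Since $|y-\varphi(y)|\le y^2/12$, truncation moves each $\zeta_{ib}$ by at most $1/4$ in $L_2$. Both $\varphi(\zeta_{ib})$ and $\varphi(\zeta_{ib})-\varphi(\zeta_{ib'})$, for $b\ne b'$, therefore have $L_2$ norm at least $3/4$.

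For distinct triples, either $F_\theta=F_{\theta'}$ and $b\ne b'$, or $|F_\theta\triangle F_{\theta'}|\ge m/K$. In both cases, the sum
$$\sum_{i\in\Omega}\big(\varphi(t_\theta(i))-\varphi(t_{\theta'}(i))\big)^2 \tag{13}$$
has mean at least $9n/(16K)$, and its terms lie in $[0,36]$.

The Laplace transform of (13) has the form $\mathbb E\prod_{i\in\Omega}\phi_i$ with positive numbers $\phi_i$. By Maclaurin's inequality, it is at most $(m^{-1}\sum_i\phi_i)^n$. The Chernoff bound for independent terms thus applies. It shows that (13) is smaller than $n/(4K)$ with probability at most $e^{-c_0n/K}$, for an absolute $c_0>0$.

*The case $n\ge2K/c_0$.* Fix $N_0=\min\{N,\lfloor e^{c_0n/(2K)}\rfloor\}$ triples. Then $\log N_0\gtrsim\min\{\log N,n/K\}$. With probability at least $1/2$, the sum (13) is at least $n/(4K)$ for every pair of these triples.

Multiplying each $\varepsilon_i'$ by a new independent sign $\sigma_i$ preserves the law of $A$ and replaces $t_\theta(i)$ by $\sigma_it_\theta(i)$. Condition on an outcome with the separation just described, and let
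$$Z=\max_\theta\Big|\sum_{i\in\Omega}\sigma_it_\theta(i)\Big| .$$
By the contraction inequality [18, Theorem 4.12], replacing $t_\theta$ by $\varphi(t_\theta)$ increases $\mathbb E_\sigma Z$ by at most a factor of two.

Sudakov minoration for Bernoulli processes [17] states that $N_0$ vectors with mutual Euclidean distances at least $u$, and entries bounded by $v$, have expected Bernoulli supremum at least $c\min\{u\sqrt{\log N_0},u^2/v\}$. Taking $u^2=n/(4K)$ and $v=3$, we obtain
$$\frac Kn\,\mathbb E_\sigma Z\gtrsim\min\Big\{1,\sqrt{\frac{K\log N}{n}}\Big\}.$$
The Khintchine–Kahane inequality [26] gives $\mathbb E_\sigma Z^2\le2(\mathbb E_\sigma Z)^2$. By the Paley–Zygmund inequality, $Z\ge\frac12\mathbb E_\sigma Z$ with conditional probability at least $1/8$. Now (11) and (12) prove the theorem in this case.

*The case $n<2K/c_0$.* Fix one triple $\theta$ and condition on $\Omega$. If $\Omega\cap F_\theta$ is empty, then $Ax_\theta^+=0$ and $\delta_S(A)\ge1$.

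Otherwise, the sum in (12) has variance $v\ge1$ and fourth moment at most $9v^2$. By the Paley–Zygmund inequality, its modulus is at least $1/2$ with probability at least $1/16$. On that event, $\delta_S(A)\ge K/(2n)\ge c_0/4$. ∎
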